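# Homotopy-Free Scaled Relative Graph Separation for Steerable Unbounded Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separation of scaled relative graphs (SRGs) bounds the finite-energy trajectories of a feedback loop. A homotopy is normally used to show that every finite-energy input produces such a trajectory. We prove that for steerable systems a small-signal test can replace the homotopy. Steerability is an open-loop property of every stable or stabilizable system. A well-posed continuous-time two-channel loop is shown to be incrementally stable if and only if both systems are steerable, their $\mathcal L_2$ graphs are incrementally separated, and all sufficiently small inputs have finite-energy responses. Both systems may be nonlinear and unbounded, and no time invariance, smoothness or fading memory is assumed. For steerable systems with chordally separated SRGs and a well-posed linearization, global incremental stability is therefore decided by the linearized loop at the origin. Counterexamples show that the Hölder threshold $1/2$ in the definition of steerability is exact, and that non-incremental separation does not suffice.

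## I. Introduction

The scaled relative graph [2], [3] records the incremental gain and phase of a nonlinear system as a subset of the complex plane. If the SRGs of two systems are separated, then the finite-energy trajectories of their feedback loop obey an incremental gain bound. This does not yet give stability. The integrators $1/s$ and $-1/s$ have the same SRG, and only one of them is stabilized by unit negative feedback. For linear time-invariant (LTI) systems, the missing information is the Nyquist encirclement count. We ask what it is for nonlinear systems.

Three main approaches are available.

1. *Homotopy.* One deforms the loop into a stable one while preserving separation. This method comes from the theory of integral quadratic constraints (IQCs) and the gap metric [6]–[8], and underlies the SRG theorems for stable components in [3]–[5]. Chen, Khong and Sepulchre [1] extend it to one-channel loops with one unbounded component. They note that finding the path is partly heuristic and that the two-channel case is open.
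2. *Hard SRGs.* One separates all truncated trajectories [5], which requires more information than the SRG contains. Hard constraints follow from soft ones for stable systems and positive-negative multipliers [11], [12].
3. *Linear unstable parts.* If the unstable components are LTI, their SRGs can be enlarged using linear theory [9], [10].

This paper shows that, for steerable systems, the missing information is local. Steerability means that the past of one trajectory can be continued close to the future of another. It is necessary for a system to belong to any stable loop. If two steerable systems form a well-posed loop and their graphs are incrementally separated, then it is enough that arbitrarily weak and arbitrarily late perturbations of one input have finite-energy responses. Global two-channel incremental stability follows (Theorem 1). All hypotheses concern the given loop, and each is necessary.

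The result rests on a dichotomy (Theorem 2): if a steerable system has a bounded SRG, its $\mathcal L_2$-domain is either the whole space or has empty interior. Two consequences follow for steerable systems. The first is an exact Nyquist test for separated loops that uses one linearization (Theorem 4), whereas the classical global theory [13] uses the linearizations along all trajectories. The second, under an invertibility assumption, determines when a circular bound on the SRG of an unbounded system also bounds its hard SRG (Theorem 5). Theorem 6 shows that the hypotheses are sharp.

The dichotomy is a causal relative of Nirenberg's question [14] of whether a continuous expanding map of Hilbert space is onto when its range has an interior point. The answer is positive for differentiable maps [15] and negative in general [16]. Our proof uses causality and the orthogonality of past and future in place of differentiability.

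Section II gives the preliminaries. Section III defines the SRG and discusses the homotopy theorem of [1]. Section IV presents the results and an example, and Section V concludes. The longer proofs are in the Appendix.

## II. Notation and Preliminaries

*Notation:* Signals are real, vector-valued and defined on $[0,\infty)$. The $\mathcal L_2$ norm is $\|\cdot\|$, with the value $\infty$ allowed, and $\|(u,y)\|^2=\|u\|^2+\|y\|^2$. The truncation of $u$ to $[0,T]$ is $u_T$, and
$$\|u\|_T=\|u_T\|,\qquad \|u\|_{>T}=\|u-u_T\|.$$
The space $\mathcal L_{2e}$ consists of the signals with $\|u\|_T<\infty$ for all $T$. For these signals, $\|u\|_T$ is continuous in $T$. The symbol $\Delta$ denotes the difference of two signals, and $a_+=\max(a,0)$.

### A. Signals and Systems

A *system* is a causal operator $P:\mathcal L_{2e}\to\mathcal L_{2e}$ with $P0=0$. Its domain, extended graph and graph are
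$$\operatorname{dom}(P)=\{u\in\mathcal L_2: Pu\in\mathcal L_2\},\qquad \mathscr G_e(P)=\{(u,Pu):u\in\mathcal L_{2e}\},\qquad \mathscr G(P)=\mathscr G_e(P)\cap\mathcal L_2 .$$
The inverse graphs $\mathscr G_e^\dagger(P)$ and $\mathscr G^\dagger(P)$ are obtained by exchanging the two components.

As in [1], $P$ is *stable* if $\operatorname{dom}(P)=\mathcal L_2$ and its incremental gain $\|P\|_{\rm I}=\sup\|\Delta y\|/\|\Delta u\|$ is finite. By causality, a stable system satisfies $\|\Delta y\|_T\le\|P\|_{\rm I}\|\Delta u\|_T$ for all inputs in $\mathcal L_{2e}$ and all $T$.

**Definition 1 (Local boundedness).** A system $S$ is *locally bounded* if there are $u^\circ\in\mathcal L_2$, $T_0\ge0$ and $r_0>0$ such that $u^\circ+p\in\operatorname{dom}(S)$ whenever $p_{T_0}=0$ and $\|p\|\le r_0$.

No gain bound is part of this definition. The basic case is $u^\circ=0$ and $T_0=0$: small inputs give outputs of finite energy.

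### B. Feedback Stability

The feedback system $P\#C$ is given by
$$u_1=d_1+y_2,\qquad u_2=d_2+y_1,\qquad y_1=Pu_1,\qquad y_2=Cu_2 .$$
Put $m=(u_1,y_1)$, $n=(y_2,u_2)$ and $e=(d_1,-d_2)$. The equations become
$$e=m-n,\qquad m\in\mathscr G_e(P),\quad n\in\mathscr G_e^\dagger(C).\tag{1}$$
The loop is *well-posed* if (1) has a unique solution for each $e\in\mathcal L_{2e}$ and the parallel projection $\Pi:e\mapsto m$ is causal. A well-posed loop is *stable*, or *locally bounded*, if $\Pi$ is. This notion of stability is equivalent to that of [1]. The one-channel notions are defined in the same way with $d_2=0$.

### C. Steerability

For $0<\alpha\le1$, let $\omega_\alpha(\delta)=\max(\delta,\delta^\alpha)$.

**Definition 2 (Steerability).** A system $P$ is *$\alpha$-steerable* if there is a constant $K$ with the following property. For all $T\ge0$ and $v,w\in\mathscr G_e(P)$, there exists $\hat w\in\mathscr G_e(P)$ such that
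$$\hat w_T=v_T,\qquad \|\hat w-w\|_{>T}\le K\,\omega_\alpha(\|v-w\|_T).\tag{2}$$
It is *steerable* if it is $\alpha$-steerable for some $\alpha>1/2$.

This is an incremental and quantitative form of behavioral stabilizability [17]. The continuation $\hat w$ may depend on the entire future of $w$, so no controller has to be constructed. Decreasing $\alpha$ weakens the requirement.

**Lemma 1.**

(i) Every stable system is $1$-steerable.

(ii) If $P\#C$ is stable, then $P$ and $C$ are $1$-steerable.

(iii) Let $\Phi$ be a stable system with a stable inverse, and suppose that $\Phi(\mathscr G_e(P))=\mathscr G_e(Q)$. If $P$ is $\alpha$-steerable, then so is $Q$.

*Proof.* (i) Apply the input of $v$ up to time $T$ and the input of $w$ afterwards. Then (2) holds with $K=\|P\|_{\rm I}$.

(ii) The stable operator $\Pi$ maps into $\mathscr G_e(P)$ and fixes each of its elements. Hence $\hat w=\Pi(v_T+w-w_T)$ satisfies (2) with $K=\|\Pi\|_{\rm I}$. For $C$, use $x\mapsto x+\Pi(-x)$, which has the same properties with respect to $\mathscr G_e^\dagger(C)$.

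(iii) Given $\Phi v$ and $\Phi w$, take $\Phi\hat w$. It agrees with $\Phi v$ up to time $T$, and
$$\|\Phi\hat w-\Phi w\|\le\|\Phi\|_{\rm I}(1+K)\,\omega_\alpha(\|v-w\|_T).$$
Finally, $\|v-w\|_T\le\|\Phi^{-1}\|_{\rm I}\|\Phi v-\Phi w\|_T$. ∎

By (ii), every proper rational LTI system is steerable. Now let $G$ be stable. Applying (iii) to $(u,y)\mapsto(u,y+Gu)$ and $(u,y)\mapsto(u-Gy,y)$ shows that steerability is preserved by parallel connection with $G$ and by well-posed feedback through $G$.

## III. The Scaled Relative Graph of Unbounded Systems

### A. SRG Definition

SRGs are used for systems with equally many inputs and outputs. For a nonzero pair $p=(p_1,p_2)\in\mathcal L_2$, set
$$z(p)=\frac{\|p_2\|}{\|p_1\|}e^{j\theta},\qquad \theta=\arccos\frac{\langle p_1,p_2\rangle}{\|p_1\|\|p_2\|},$$
with $z(p)=0$ if $p_2=0$ and $z(p)=\infty$ if $p_1=0$. Unlike [1], we retain these two points. If $p_1\ne0$ and $a_1,a_2$ are real, then
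$$\|a_1p_1+a_2p_2\|=|a_1+a_2z(p)|\,\|p_1\|.\tag{3}$$

The set $\mathrm{SRG}(P)$ consists of the points $z(\Delta w)$ and their conjugates, where $\Delta w$ ranges over the nonzero differences of elements of $\mathscr G(P)$. Three variants will be used:

- $\mathrm{SRG}^\dagger(P)$ uses differences in $\mathscr G^\dagger(P)$.
- The hard SRG, $\mathrm{SRG}_e(P)$, uses nonzero truncated differences $(\Delta w)_T$ in $\mathscr G_e(P)$.
- The scaled graphs $\mathrm{SG}(P)$ and $\mathrm{SG}^\dagger(P)$ use nonzero graph elements in place of differences.

Distances are measured in the chordal metric, as in linear gap theory [18]:
$$\chi(z,z')=\frac{|z-z'|}{\sqrt{1+|z|^2}\sqrt{1+|z'|^2}},$$
extended to $\infty$ by continuity. If one of two sets is bounded, then their chordal distance is positive exactly when their Euclidean distance is.

**Lemma 2.** For nonzero pairs $p,q\in\mathcal L_2$, we have $\|p-q\|\ge\chi(z(p),z(q))\,\|p\|$.

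*Proof.* See Appendix B. ∎

### B. Existing Separation Theorem and Motivation

Theorem 2 of [1] concerns the case $d_2=0$. It asks for a path $P_\tau$, continuous in an incremental gap, with $P_1=P$ and $P_0\#C$ stable. Well-posedness and uniform SRG separation are required along the path.

It also assumes that $C$ satisfies $\|\Delta y-\Delta x\|_T\le L\|\Delta u-\Delta v\|_T$, where $y_i=Cu_i$ and $x_i=Cv_i$. Taking $v_1=u_1-u_2$ and $v_2=0$ shows that such a $C$ is additive. Since it is also Lipschitz, it is linear. That theorem therefore does not cover loops of two nonlinear systems.

The next example explains why separation must also hold at infinity.

**Example 1.** Let $P_\tau=1/(s+1-\tau)$, the path used for the integrator in [1], and let $C=-s/(s+1)$. Then $\mathrm{SRG}(P_\tau)\subset\{\operatorname{Re}z\ge0\}$ and $\mathrm{SRG}^\dagger(C)\subset\{\operatorname{Re}z=-1\}$. Their Euclidean distance is at least one for all $\tau$, and $P_0\#C$ is stable. At $\tau=1$, however, the map from $d_1$ to $y_1$ is $(s+1)/(s(s+2))$, which is unstable. Both sets then accumulate at $\infty$, so their chordal distance is zero.

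## IV. Homotopy-Free SRG Separation for Feedback Stability Analysis

### A. SRG Separation

The following is the main result.

**Theorem 1 (Separation without homotopy).** A well-posed feedback system $P\#C$ is stable if and only if the following three conditions hold.

(i) $P$ and $C$ are steerable.

(ii) There is $c<\infty$ such that
$$\|\Delta m\|\le c\,\|\Delta m-\Delta n\|\quad\text{for all } m_1,m_2\in\mathscr G(P),\ n_1,n_2\in\mathscr G^\dagger(C).\tag{4}$$

(iii) $P\#C$ is locally bounded.

In that case $\|\Pi\|_{\rm I}\le c$. Moreover, (4) holds with $c=1/\kappa$ if, for some $\kappa\in(0,1]$,
$$\chi(z_1,z_2)\ge\kappa\quad\text{for all } z_1\in\mathrm{SRG}(P),\ z_2\in\mathrm{SRG}^\dagger(C).\tag{5}$$

*Proof.* See Appendix B. ∎

Condition (5) is sufficient for (4), but it is not the only way to verify it. For example, let $M$ be any bounded self-adjoint operator such that $\langle\Delta m,M\Delta m\rangle\ge0$ and $\langle\Delta n,M\Delta n\rangle\le-\epsilon\|\Delta n\|^2$ on the two graphs, with $\epsilon>0$. Subtracting gives
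$$\epsilon\|\Delta n\|^2\le\|M\|\,\|\Delta e\|\,(\|\Delta e\|+2\|\Delta n\|),$$
which implies (4). Theorem 1 thus contains an incremental IQC theorem with no condition on the sign pattern or factorization of the multiplier.

Theorem 1 is derived from the following statement about a single system.

**Theorem 2 (Domain dichotomy).** Let $S$ be steerable, and suppose that
$$\|Su-Su'\|\le c\,\|u-u'\|\quad\text{for all }u,u'\in\operatorname{dom}(S).\tag{6}$$
If $S$ is locally bounded, then $S$ is stable and $\|S\|_{\rm I}\le c$. In particular, $\operatorname{dom}(S)$ either equals $\mathcal L_2$ or has empty interior. In the latter case it is closed and nowhere dense, provided that $S$ is continuous on each $\mathcal L_2[0,T]$.

*Proof.* See Appendix A. ∎

For square systems, (6) says that $\mathrm{SRG}(S)$ lies in the disk of radius $c$. The proof enlarges any ball contained in the domain. Shrinking the past of an input by $\varepsilon$ frees energy of order $\varepsilon$, which leaves room in the ball for a future of norm of order $\sqrt\varepsilon$. Compensating for the altered past costs only a norm of order $\varepsilon^\alpha$. Hence an input slightly outside the ball can be exchanged for one inside it, with a response that differs by a signal of finite energy.

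In the one-channel setting of [1], only one-channel hypotheses are needed.

**Theorem 3.** Suppose that $C$ is stable, $P\#C$ with $d_2=0$ is well-posed, and (5) holds. Then this loop is stable if and only if $P$ is steerable and the loop with $d_2=0$ is locally bounded.

*Proof.* The extended graph of $S:d_1\mapsto y_1$ is the image of $\mathscr G_e(P)$ under $(u,y)\mapsto(u-Cy,y)$. By Lemma 1(iii), $S$ is steerable exactly when $P$ is. Since $u_1=d_1+Cy_1$, the loop is stable, or locally bounded, exactly when $S$ is. Condition (5) gives (4) and hence (6). Sufficiency follows from Theorem 2, and necessity from Lemma 1(i). ∎

### B. Linearization and Hard SRGs

Call a linear system $P_0$ a *linearization* of $P$ if for every $\epsilon>0$ there is $r>0$ with the following property. Whenever $T\ge0$, $w$ belongs to one of $\mathscr G_e(P)$ and $\mathscr G_e(P_0)$, and $\|w\|_T\le r$, the other graph contains some $v$ with $\|w-v\|_T\le\epsilon\|w\|_T$.

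For instance, let $H$ be linear and let $G$ be stable and Fréchet differentiable at zero. Then $H+G'(0)$ is a linearization of $H+G$. Static nonlinearities are usually not Fréchet differentiable on $\mathcal L_2$, so we also give a state-space version.

**Theorem 4 (One linearization decides).** Let $P$ and $C$ be steerable, let $P\#C$ be well-posed, and suppose that (4) or (5) holds.

(a) If $P,C$ have linearizations $P_0,C_0$ and $P_0\#C_0$ is well-posed, then $P\#C$ is stable if and only if $P_0\#C_0$ is stable.

(b) Suppose that $\Pi$ has a finite-dimensional realization $\dot x=f(x,e)$, $m=h(x,e)$, $x(0)=0$. Let $f,h$ be globally Lipschitz, zero at the origin and differentiable there, and let the linearized realization be stabilizable and detectable. Then $P\#C$ is stable if and only if $A=\partial_xf(0,0)$ is Hurwitz.

*Proof.* See Appendix C. ∎

If $P_0$ and $C_0$ are rational, the condition in (a) is the classical Nyquist criterion. The SRGs supply the gain bound, and the encirclement count at the origin decides whether that bound applies to all inputs.

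The next result passes from soft to hard SRG bounds. Let
$$\mathcal R=\{z\in\mathbb C:|b_1+b_2z|\le|a_1+a_2z|\},$$
where the coefficients are real and $a_1b_2\ne a_2b_1$. These regions are the closed disks, disk exteriors and half-planes symmetric about the real axis.

**Theorem 5 (From soft to hard bounds).** Suppose that $a_1I+a_2P$ has a causal inverse on $\mathcal L_{2e}$. Then $\mathrm{SRG}_e(P)\subset\mathcal R$ if and only if

(i) $P$ is steerable;

(ii) $\mathrm{SRG}(P)\subset\mathcal R$;

(iii) there is $r>0$ such that $z(w_T)\in\mathcal R$ whenever $w\in\mathscr G_e(P)$ and $0<\|w\|_T\le r$.

*Proof.* Let $S=(b_1I+b_2P)(a_1I+a_2P)^{-1}$. Its extended graph is the image of $\mathscr G_e(P)$ under a constant invertible matrix, so $S$ is steerable exactly when $P$ is. By (3), the hard inclusion holds exactly when $S$ is stable with $\|S\|_{\rm I}\le1$. This gives the necessity of (i)–(iii).

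Conversely, (ii) gives (6) with $c=1$. By (iii), there is $\beta>0$ such that $w=(u,y)\in\mathscr G_e(P)$ satisfies $\|w\|_T\le\beta\|a_1u+a_2y\|_T$ whenever $\|w\|_T\le r$. If the input of $S$ has norm less than $r/\beta$, the continuous function $T\mapsto\|w\|_T$ can never reach $r$. Thus $S$ is locally bounded, and Theorem 2 applies. ∎

For example, take the right half-plane, and let $P$ be steerable with $I+P$ causally invertible. If $P$ is incrementally positive on its domain and passive for small signals, then it is incrementally passive. For bounded systems, the equivalence of positivity and passivity is classical [19, Ch. VI].

### C. Sharpness and SG Separation

**Theorem 6.**

(a) There is a $\tfrac12$-steerable system that satisfies (6) and whose domain contains the unit ball but is not $\mathcal L_2$.

(b) There are stable time-invariant systems $P,C$ such that $P\#C$ is well-posed and locally bounded, $\mathrm{SG}(P)$ and $\mathrm{SG}^\dagger(C)$ have positive chordal distance, and some input in $\mathcal L_2$ has a response outside $\mathcal L_2$.

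*Proof.* See Appendix D. ∎

By (a), the dichotomy holds for all $\alpha$-steerable systems exactly when $\alpha>1/2$. By (b), scaled graphs cannot replace SRGs in Theorem 1, even if only boundedness is wanted.

None of the three conditions in Theorem 1 can be omitted. For (i), take the system in (a) with $C=0$. For (ii), take the loop in (b). For (iii), take $P=1/s$ and $C=I$.

### D. Illustrative Example

Let $P$ and $C$ be given, for $i=1$ and $i=2$ respectively, by
$$\dot x_i=f_i(x_i)+u_i,\qquad y_i=8(u_i+b_ix_i),\qquad x_i(0)=0 .$$
Here $b_i\in\{-1,3\}$. Each $f_i:\mathbb R\to\mathbb R$ has difference quotients in $[1,2]$, vanishes at zero, and has derivative $a_i$ there. Both systems are unbounded, and their unstable dynamics may be nonlinear.

First, the map $u_i\mapsto x_i$ is an integrator with stable feedback, and $(u_i,x_i)\mapsto(u_i,y_i)$ is an invertible matrix. Both systems are therefore steerable by Lemma 1. The algebraic loop is uniquely solvable and leaves a globally Lipschitz differential equation, so $P\#C$ is well-posed.

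Second, finite-energy trajectories have $x_i,\dot x_i\in\mathcal L_2$, so $\langle\Delta x_i,\Delta\dot x_i\rangle=0$. We have $\dot x_i=f_i(x_i)-b_ix_i+y_i/8$, and $b_i$ is at distance at least one from $[1,2]$. It follows that $\|\Delta x_i\|\le\|\Delta y_i\|/8$, and hence $\|\Delta u_i\|\le\|\Delta y_i\|/2$. Thus
$$\mathrm{SRG}(P)\subset\{|z|\ge2\},\qquad \mathrm{SRG}^\dagger(C)\subset\{|z|\le1/2\},$$
and (5) holds with $\kappa=3/5$ for all four choices of $(b_1,b_2)$.

Third, the linearized loop is minimal and has characteristic polynomial
$$64(s-a_1+b_1)(s-a_2+b_2)-(s-a_1)(s-a_2).$$
This polynomial is Hurwitz exactly when $b_1=b_2=3$. By Theorems 1 and 4(b), the nonlinear loop is then stable with $\|\Pi\|_{\rm I}\le5/3$. In the other three cases, Theorem 2 shows that an open dense set of inputs in $\mathcal L_2$ produces responses of infinite energy.

## V. Conclusion

For a well-posed loop of steerable systems with incrementally separated graphs, global incremental stability is equivalent to local boundedness. This gives a two-channel SRG theorem for two unbounded nonlinear systems with no homotopy. When a linearization exists in the sense of Theorem 4, the remaining test is linear. Well-posedness of the given loop is assumed throughout, and the results are proved in continuous time.

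## Appendix

### A. Proof of Theorem 2

Let $u^\circ,T_0,r_0$ be as in Definition 1, and let $K$ and $\alpha>1/2$ be as in Definition 2. Put $L=\sqrt{1+c^2}$ and
$$B(r)=\{u^\circ+p:\ p_{T_0}=0,\ \|p\|\le r\}.$$
Since $\alpha>1/2$, we can fix $\varepsilon\in(0,r_0]$ so small that
$$K\omega_\alpha(L\varepsilon)\le\rho:=\tfrac12\sqrt{r_0\varepsilon}.\tag{7}$$

*Step 1: If $r\ge r_0$ and $B(r)\subset\operatorname{dom}(S)$, then $B(\sqrt{r^2+\rho^2})\subset\operatorname{dom}(S)$.*

Let $u=u^\circ+p$ belong to the larger ball, with $\|p\|>r$, and put $w=(u,Su)$. By continuity there is $T>T_0$ with $\|p\|_T=r$. Then $\|p\|_{>T}\le\rho$. The inputs
$$a=u^\circ+p_T,\qquad b=u^\circ+(1-\varepsilon/r)\,p_T$$
belong to $B(r)$, and $\|a-b\|=\varepsilon$. Put $v=(b,Sb)$. Since $a_T=u_T$, causality and (6) give
$$\|w-v\|_T=\|(a,Sa)-(b,Sb)\|_T\le L\varepsilon .$$
By (2) and (7), there is $\hat w=(\hat u,S\hat u)$ such that
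$$\hat w_T=v_T,\qquad\|\hat w-w\|_{>T}\le\rho.\tag{8}$$

Write $\hat u=u^\circ+\hat p$. By (8), $\hat p_{T_0}=0$, $\|\hat p\|_T=r-\varepsilon$ and $\|\hat p\|_{>T}\le2\rho$. Using $\varepsilon\le r_0\le r$, we obtain
$$\|\hat p\|^2\le(r-\varepsilon)^2+4\rho^2\le r^2-r_0\varepsilon+4\rho^2=r^2 .$$
Hence $\hat u\in B(r)$, so $\hat w\in\mathcal L_2$. By (8), $w\in\mathcal L_2$ as well.

*Step 2: Iteration.* The number $\rho$ does not depend on $r$. By induction, $B(\sqrt{r_0^2+k\rho^2})\subset\operatorname{dom}(S)$ for every $k$. Thus the domain contains every input in $\mathcal L_2$ that agrees with $u^\circ$ up to time $T_0$.

*Step 3: Arbitrary inputs.* Let $u\in\mathcal L_2$. Apply (2) at time $T_0$ with $v=(u^\circ,Su^\circ)$ and $w=(u,Su)$. The resulting trajectory satisfies $\hat w-w\in\mathcal L_2$. Its input is therefore in $\mathcal L_2$, and it agrees with $u^\circ$ up to $T_0$. Step 2 gives $\hat w\in\mathcal L_2$, so $w\in\mathcal L_2$. Hence $\operatorname{dom}(S)=\mathcal L_2$, and (6) gives $\|S\|_{\rm I}\le c$.

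For the last assertion, let $u^k\in\operatorname{dom}(S)$ converge to $u$ in $\mathcal L_2$. By (6), $Su^k$ converges in $\mathcal L_2$. Continuity on finite horizons identifies the limit with $Su$, so the domain is closed. ∎

### B. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* We use a standard trace bound, familiar from the formula for transition probabilities [20]. First let $\|p\|=\|q\|=1$, and put $z=z(p)$ and $z'=z(q)$. Regard $p$ as the operator $\mathbb R^2\to\mathcal L_2$ with columns $p_1,p_2$. Its Gram matrix is
$$G_p=\frac1{1+|z|^2}\begin{bmatrix}1&\operatorname{Re}z\\ \operatorname{Re}z&|z|^2\end{bmatrix},$$
interpreted by continuity at $z=\infty$.

Take polar decompositions $p=UG_p^{1/2}$ and $q=VG_q^{1/2}$. Then $\langle p,q\rangle=\operatorname{tr}(U^*VG_q^{1/2}G_p^{1/2})$. Since $\|U^*V\|\le1$, its modulus is at most the sum of the two singular values of $G_q^{1/2}G_p^{1/2}$. As $z$ and $z'$ have nonnegative imaginary parts,
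$$\langle p,q\rangle^2\le\operatorname{tr}(G_pG_q)+2\sqrt{\det G_p\det G_q}=\frac{|1+z\overline{z'}|^2}{(1+|z|^2)(1+|z'|^2)}=1-\chi(z,z')^2 .$$
By homogeneity, for arbitrary nonzero $p,q$ the distance from $p$ to the line spanned by $q$ is at least $\chi(z,z')\|p\|$. ∎

*Proof of Theorem 1.* Suppose that the loop is stable. Condition (i) follows from Lemma 1(ii), and (iii) is immediate. Uniqueness in (1) gives $m_i=\Pi(m_i-n_i)$, so (4) holds with $c=\|\Pi\|_{\rm I}$.

Conversely, assume (i)–(iii). Steering the two components separately shows that $\operatorname{diag}(P,C)$ is steerable. The invertible matrix
$$(u_1,u_2,y_1,y_2)\mapsto(u_1-y_2,\ y_1-u_2,\ u_1,\ y_1)$$
maps its extended graph onto $\mathscr G_e(\Pi)$. Thus $\Pi$ is steerable by Lemma 1(iii). If $e\in\operatorname{dom}(\Pi)$, then $m=\Pi e$ and $n=m-e$ are both in $\mathcal L_2$. Hence (4) gives (6) for $\Pi$, and Theorem 2 shows that $\Pi$ is stable with $\|\Pi\|_{\rm I}\le c$.

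Finally, assume (5). If $\Delta m$ and $\Delta n$ are nonzero, Lemma 2 gives (4) with $c=1/\kappa$. If either is zero, (4) holds because $\kappa\le1$. ∎

### C. Proof of Theorem 4

(a) For a solution of either loop, put $J_T=\|m\|_T+\|n\|_T$. Suppose that one of the loops is stable. Its solutions then satisfy $J_T\le\beta\|e\|_T$ for some $\beta>0$ and all $T$. Choose $\epsilon=1/(2+2\beta)$ and a corresponding radius $r$ valid for both linearizations.

Take a solution $(m,n)$ of the other loop with $J_T\le r$. Approximate $m$ and $n$ on $[0,T]$ by elements of the two graphs of the stable loop, with total error at most $\epsilon J_T$. These elements solve the stable loop with their difference as input. Hence $J_T\le\epsilon J_T+\beta(\|e\|_T+\epsilon J_T)$, that is,
$$J_T\le2\beta\|e\|_T\quad\text{whenever }J_T\le r.\tag{9}$$

If the other loop is the linear one, scaling removes the restriction in (9), and that loop is stable. If it is the nonlinear one, let $\|e\|<r/(2\beta)$. Since $J_T$ is continuous and $J_0=0$, (9) prevents $J_T$ from reaching $r$. The loop is locally bounded, and Theorem 1 applies.

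(b) Let $A$ be Hurwitz. We use the standard small-signal estimate [21]. Choose $X\succ0$ with $A^\top X+XA=-3I$, and set $V=x^\top Xx$. There is $\eta>0$ such that $2x^\top Xf(x,0)\le-2|x|^2$ whenever $V\le\eta$. Since $f$ is Lipschitz in $e$, on this set
$$\dot V\le-|x|^2+\beta|e|^2$$
for some $\beta$. If $\beta\|e\|^2<\eta$, then $V$ stays below $\eta$ and $x\in\mathcal L_2$. Hence $m\in\mathcal L_2$, and Theorem 1 applies.

Conversely, suppose that $\Pi$ is stable, and fix $e\in\mathcal L_2$. Let $\xi$ solve $\dot\xi=A\xi+Be$, $\xi(0)=0$, where $B=\partial_ef(0,0)$. As $\lambda\to0$, dominated convergence gives $f(\lambda\xi,\lambda e)/\lambda\to A\xi+Be$ in each $\mathcal L_2[0,T]$, and the analogous limit for $h$. By Gronwall's inequality, $\Pi(\lambda e)/\lambda$ converges in $\mathcal L_2[0,T]$ to the linearized response. The linearized system therefore has gain at most $\|\Pi\|_{\rm I}$. Stabilizability and detectability imply that $A$ is Hurwitz. ∎

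### D. Proof of Theorem 6

**Part (a).** Signals are scalar. Let $I_k=[k,k+1)$, let $b_k(u)$ be the norm of $u$ on $I_k$, and let $g(q)=\sqrt{1+q}-1$. Define
$$N_k(u)=\Big(\sqrt{\min(\|u\|_k,1)^2+b_k(u)^2}-1\Big)_+ .\tag{10}$$
Equivalently, $N_k(u)=g(q_k)$ with $q_k=(\|u\|_{k+1}^2-1)_+-(\|u\|_k^2-1)_+$. Define the causal system $S$ by
$$x_0=0,\qquad x_{k+1}=-2x_k+N_k(u),\qquad (Su)(t)=x_k\quad(t\in I_k).$$
It vanishes on the unit ball. The input equal to $2$ on $I_0$ and zero elsewhere gives $x_k=(-2)^{k-1}$ for $k\ge1$. Thus $\operatorname{dom}(S)\neq\mathcal L_2$.

*Step 1: The gain bound.* Let $u,u'\in\mathcal L_{2e}$ with $\delta=\|u-u'\|<\infty$. By (10), $|\Delta N_k|\le\delta$ for each $k$. We claim that
$$\|\Delta N\|_{\ell_2}\le2\delta.\tag{11}$$
Let $\nu$ be the first index with $\|u'\|_{\nu+1}>1$, or $\infty$ if there is none. By symmetry, assume that the corresponding index for $u$ is at most $\nu$.

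For $k>\nu$, we have $|\Delta N_k|\le b_k(u-u')$. These indices contribute at most $\delta^2$ to $\sum_k|\Delta N_k|^2$, and so does $k=\nu$.

For $k<\nu$, we have $N_k(u')=0$, while $\sum_{k<\nu}q_k(u)\le(1+\delta)^2-1$. The function $g^2$ is convex and vanishes at zero, so it is superadditive. Therefore
$$\sum_{k<\nu}N_k(u)^2\le g\big((1+\delta)^2-1\big)^2=\delta^2 .$$
This proves (11).

The state difference $\xi=\Delta x$ satisfies $2\xi_k=\Delta N_k-\xi_{k+1}$. Consequently,
$$\xi\in\ell_2\ \Longrightarrow\ \|Su-Su'\|=\|\xi\|_{\ell_2}\le\|\Delta N\|_{\ell_2}\le2\|u-u'\|.\tag{12}$$
In particular, (6) holds with $c=2$.

*Step 2: The state mismatch.* Let $w=(u,Su)$, $v=(u',Su')$ and $T\ge0$, and now put $\delta=\|w-v\|_T$. If $\delta=0$, take $\hat w=w$. Otherwise set $\bar u=u'_T+u-u_T$, so that $\|\bar u-u\|\le\delta$. If $u$ and $\bar u$ both lie in the unit ball, then $\hat w=(\bar u,0)$ satisfies (2).

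In the remaining case, let $l$ be the least integer greater than $T$ with $\max(\|u\|_l,\|\bar u\|_l)>1$. Both norms are at least $1-\delta$. The difference $\xi_k=x_k(\bar u)-x_k(u)$ satisfies
$$|\xi_l|\le7\delta.\tag{13}$$
Indeed, if $l=1$ or $l-1>T$, then $\xi_{l-1}=0$ and $|\xi_l|\le\delta$. Otherwise $I_{l-2}\subset[0,T]$, so $|\xi_{l-2}|\le\delta$, and two steps of the recursion give (13).

*Step 3: Cancelling the unstable mode.* For $i\in\{l,l+1\}$, let $\phi_i$ be the restriction of $u$ to $I_i$, normalized to unit norm. If that restriction vanishes, take any unit signal supported on $I_i$. For $\sigma\in\mathbb R$, define
$$u^\sigma=\bar u+\sigma_+\phi_l+(-\sigma)_+\phi_{l+1},\qquad \Lambda(\sigma)=\xi_l+\sum_{i\ge l}(-2)^{l-i-1}\big(N_i(u^\sigma)-N_i(u)\big).$$
The function $\Lambda$ is continuous by (11).

For both $u$ and $u^\sigma$, formula (10) gives $|N_i-g(b_i^2)|\le\delta$ for all $i\ge l$. The absolute values of the weights in $\Lambda$ sum to one. By (13), dropping $\xi_l$ and replacing each $N_i$ by $g(b_i^2)$ therefore changes $\Lambda$ by at most $9\delta$.

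After this replacement, only the modified interval contributes. Its weight is $-1/2$ if $\sigma>0$ and $1/4$ if $\sigma<0$. The function $b\mapsto g(b^2)$ is convex and vanishes at zero, so increasing $b$ by $|\sigma|$ increases it by at least $g(\sigma^2)$. Choose $s>0$ with $g(s^2)=36\delta$. Then
$$\Lambda(s)\le-9\delta,\qquad\Lambda(-s)\ge0 .$$
Hence $\Lambda(\sigma)=0$ for some $|\sigma|\le s$.

For this $\sigma$ and all $k\ge l$, the recursion gives
$$x_k(u^\sigma)-x_k(u)=-\sum_{i\ge k}(-2)^{k-i-1}\big(N_i(u^\sigma)-N_i(u)\big).$$
This sequence belongs to $\ell_2$ by (11) and Young's inequality. The trajectory $\hat w=(u^\sigma,Su^\sigma)$ agrees with $v$ up to time $T$, and (12) yields $\|\hat w-w\|\le3(\delta+s)$. Since $s^2=72\delta+(36\delta)^2$, we have $s\le45\,\omega_{1/2}(\delta)$. Thus $S$ is $\tfrac12$-steerable.

**Part (b).** Let $\psi(r)=\min(1,(r-1)_+)$ and $(\Psi u)(t)=\psi(\|u\|_t)u(t)$. Given $u,u'\in\mathcal L_2$, label them so that $\|u\|_t$ reaches $2$ no later than $\|u'\|_t$, allowing these times to be infinite. Then
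$$\Psi u-\Psi u'=\psi(\|u\|_t)(u-u')+\big(\psi(\|u\|_t)-\psi(\|u'\|_t)\big)u' .$$
The second term vanishes once $\|u'\|_t\ge2$, so its norm is at most $2\|u-u'\|$. Hence $\|\Psi\|_{\rm I}\le3$. Also $\|\Psi u\|\le\|u\|$ and $\|u-\Psi u\|\le2$.

Take $H=2/(s+1)$, $P=H\Psi$ and $C=I$. Both $P$ and $C$ are stable and time-invariant. The loop equation is $u_1=d_1+d_2+Pu_1$. By the Cauchy–Schwarz inequality,
$$\|Pu-Pu'\|_T^2\le18\int_0^T\|u-u'\|_t^2\,dt .$$
Picard iteration therefore gives a unique causal solution. If $\|d_1+d_2\|\le1$, this solution is $u_1=d_1+d_2$, $y_1=0$. The loop is thus well-posed and locally bounded.

Since $I-H=(s-1)/(s+1)$ is an isometry and $\|H\|_{\rm I}=2$,
$$\|u-Pu\|=\|(I-H)u+H(u-\Psi u)\|\ge\|u\|-4 .$$
Moreover, $Pu$ vanishes as long as $\|u\|_t\le1$, so $\|u-Pu\|\ge\min(\|u\|,1)$. Together these bounds give $\|u-Pu\|\ge\|u\|/5$. By (3),
$$\mathrm{SG}(P)\subset\{z:|z|\le2,\ |z-1|\ge1/5\},\qquad\mathrm{SG}^\dagger(C)=\{1\}.$$
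The scaled graphs therefore have positive chordal distance.

Finally, let $d_2=0$. Choose $d_1$ on $[0,4]$ so that $u_1=1$ there, and set $d_1=0$ afterwards. Then $\|u_1\|_4=2$ and $y_1(4)>0$. For $t>4$, we have $u_1=y_1$ and $\dot y_1=-y_1+2u_1=y_1$. Hence $d_1\in\mathcal L_2$ but $y_1\notin\mathcal L_2$. ∎

## References

[1] C. Chen, S. Z. Khong, and R. Sepulchre, "Scaled relative graph separation for unbounded nonlinear systems," arXiv:2611.29657, 2026.

[2] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[3] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, no. 10, 2023.

[4] T. Chaffey, A. Kharitenko, F. Forni, and R. Sepulchre, "A homotopy theorem for incremental stability," arXiv:2412.01580, 2024.

[5] C. Chen, S. Z. Khong, and R. Sepulchre, "Soft and hard scaled relative graphs for nonlinear feedback stability," arXiv:2504.14407, 2025.

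[6] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, 1997.

[7] A. Rantzer and A. Megretski, "System analysis via integral quadratic constraints: Part II," Tech. Rep. TFRT-7559, Lund Institute of Technology, 1997.

[8] T. T. Georgiou and M. C. Smith, "Robustness analysis of nonlinear feedback systems: An input-output approach," *IEEE Trans. Autom. Control*, vol. 42, no. 9, 1997.

[9] J. P. J. Krebbekx, R. Tóth, and A. Das, "On the Nyquist criterion and the scaled relative graph for SISO systems: A generalized circle criterion," arXiv:2507.15564, 2025.

[10] J. P. J. Krebbekx, E. Baron-Prada, R. Tóth, and A. Das, "Computing the hard scaled relative graph of LTI systems," arXiv:2511.17297, 2025.

[11] J. Carrasco and P. Seiler, "Conditions for the equivalence between IQC and graph separation stability results," *Int. J. Control*, vol. 92, 2019.

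[12] E. Baron-Prada, J. P. J. Krebbekx, A. Anta, and F. Dörfler, "Scaled graph containment for feedback stability: Soft–hard equivalence and conic regions," arXiv:2604.05567, 2026.

[13] J. C. Willems, *The Analysis of Feedback Systems*. MIT Press, 1971.

[14] L. Nirenberg, *Topics in Nonlinear Functional Analysis*. Courant Institute, 1974.

[15] K. C. Chang and S. J. Li, "A remark on expanding maps," *Proc. Amer. Math. Soc.*, vol. 85, 1982.

[16] D. Ives and D. Preiss, "Solution to a problem of Nirenberg concerning expansive maps," *Proc. Amer. Math. Soc.*, vol. 149, 2021.

[17] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer, 1998.

[18] G. Vinnicombe, "Frequency domain uncertainty and the graph topology," *IEEE Trans. Autom. Control*, vol. 38, no. 9, 1993.

[19] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

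[20] A. Uhlmann, "The 'transition probability' in the state space of a ∗-algebra," *Rep. Math. Phys.*, vol. 9, 1976.

[21] M. Vidyasagar and A. Vannelli, "New relationships between input-output and Lyapunov stability," *IEEE Trans. Autom. Control*, vol. 27, no. 2, 1982.
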